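# The Sharp Threshold for Locating Lower Dimensional Zero-Density Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density may vanish on a lower dimensional set that leaves no trace in its support. Luo, MacEachern and Peruggia gave sufficient conditions for the empty balls of a shrinking covering to locate such a set. We determine how accurately it can be located by any method. Suppose that a density on $[0,1]^d$ lies between multiples of the $b$-th and $a$-th powers of the distance to its zero set, where $a\le b$. The critical separation distance is $(\tau_*\log n/n)^{a/(b(a+d))}$, with an explicit constant $\tau_*$. Above it a weighted counting rule classifies the covering balls correctly with probability tending to one. Below it no rule does so uniformly. Connectedness of the zero set lowers the constant when $a=b$ and removes the logarithm when $a<b$. We also find the exact exponents for the empty-ball rule.

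## 1. Introduction

We study the recovery of the set $S_0$ on which a continuous density $f$ on $M=[0,1]^d$ vanishes, from an i.i.d. sample $X_1,\dots,X_n$. When $S_0$ has dimension $d_0<d$, observations eventually fall arbitrarily close to each of its points. It can be recognized only by how slowly they accumulate there.

Luo, MacEachern and Peruggia [12] cover $M$ by balls of radius $r\asymp n^{-\eta}$. They ask that all balls meeting $S_0$ be empty, and that no ball centered at distance at least $\epsilon\asymp n^{-\psi}$ from $S_0$ be empty. They assume that $S_0$ is connected and that, near $S_0$,
$$L\operatorname{dist}(x,S_0)^b\le f(x)\le U\operatorname{dist}(x,S_0)^a .$$
Here $a$ and $b$ are their orders of smoothness $\underline{K_f}$ and $\overline{K_f}$. Under a further lower bound on $f$, their main theorem gives both conclusions with probability tending to one if
$$\eta d+b\psi<\tfrac12\qquad\text{and}\qquad \eta(a+d-d_0)>1. \tag{1}$$
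These inequalities are compatible only if $a>d+d_0$.

**Example 1.1.** Let $S_0=\{\frac12\}\times[\frac14,\frac34]$ and $f\propto\operatorname{dist}(\cdot,S_0)^a$ on the unit square. For $a=4$, the running example of [12], condition (1) allows $\psi<1/40$. For $a\le3$ it allows nothing. The results below give $\epsilon\asymp(\log n/n)^{1/(a+2)}$ for every $a>0$.

We keep the goal of [12], but allow any rule for deciding which balls to mark. Theorem 3.4 gives the smallest attainable $\epsilon$, including its leading constant, with no assumption on the topology of $S_0$. Theorem 3.6 describes what is gained when $S_0$ is connected.

Section 2 compares the methods on an example. Section 3 states the results, and Section 4 extends the upper bound to non-compact supports. Section 5 discusses related work and Section 6 concludes. The main proofs are in the appendices.

## 2. An Illustrative Example

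Take $d=2$ and $d_0=1$, as for a segment in the square. The table lists the supremum of the exponents $\psi$ that each method guarantees.

| Orders | Condition (1) | Empty balls (Proposition 3.2) | Best rule (Theorem 3.4) |
|---|---|---|---|
| $a=b=4$ | $1/40$ | $3/20$ | $1/6$ |
| $a=2,\ b=4$ | none | $1/12$ | $1/8$ |
| $a=b=1$ | none | none | $1/3$ |
| any $a,b,d,d_0$ | $\frac{a-d_0-d}{2b(a+d-d_0)}$ | $\frac{a-d_0}{b(a+d-d_0)}$ | $\frac{a}{b(a+d)}$ |

The empty-ball rule needs a whole tube around $S_0$ to contain no observation. This forces the balls to be so small that many of them are empty by chance. A rule that tolerates a few observations avoids the difficulty.

Two lengths govern the best rule. At distance $\epsilon$ from $S_0$ the density may be as small as $L\epsilon^b$. A new zero inserted there need only disturb the density within a radius $h$, where $h^a\asymp\epsilon^b$. This removes about $nh^{a+d}$ observations. There are polynomially many places for such a zero, so the deficit must be of order $\log n$ to be noticed. The main theorem makes this balance exact.

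## 3. Main Result for Compact Support

Write $S_0=\{x\in M:f(x)=0\}$ and $\rho(x)=\operatorname{dist}(x,S_0)$. Let $B_t(E)$ be the open $t$-neighborhood of $E$, and let $\mathcal N_t(E)$ be the least number of open balls of radius $t$ that cover $E$. The unit ball has volume $V_d$, and $e_1,\dots,e_d$ is the standard basis. The letters $c,C$ denote positive constants independent of $n$. We abbreviate "with probability tending to one" to w.h.p.

### 3.1 Covering balls and the size of $S_0$

Let $\mathcal B_n$ be a finite deterministic covering of $M$ by open balls of radius $r=r(n)$ with centers in $M$. It is *regular* if $|\mathcal B_n|\le Cr^{-d}$.

**Definition 3.1** (Marking rules). A ball is *inside* if it meets $S_0$. It is *$\epsilon$-outside* if its center $x$ has $\rho(x)\ge\epsilon$. A *rule* uses the sample to mark some balls of $\mathcal B_n$. It *succeeds at separation $\epsilon$* if it marks every inside ball and no $\epsilon$-outside ball.

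Fix $0<a\le b$, $0\le d_0<d$ and $L,U,\epsilon_0>0$. Fix also a function $H$ on $(0,1]$ such that $H(t)\ge2t^{-d_0}$ and $H(t)=t^{-d_0+o(1)}$ as $t\to0$.

(i) *Global assumption.*

**A.1.** The density $f$ is continuous on $M$ and zero elsewhere, $S_0\neq\emptyset$, and $B_{\epsilon_0}(S_0)\subset M$.

(ii) *Local assumption.*

**A.2.** We have $f\ge L\min(\rho,\epsilon_0)^b$ on $M$, and $f\le U\rho^a$ on $B_{\epsilon_0}(S_0)$.

(iii) *Assumptions on the zero-density region.*

**A.3.** We have $\mathcal N_t(S_0)\le H(t)$ for $0<t\le1$.

**A.4** (used only in Theorem 3.6). Every connected component of $S_0$ has diameter at least $D$, where $0<D\le1/8$ is fixed.

Let $\mathcal F$ be the class of densities satisfying A.1–A.3, and let $\mathcal F_c$ be the subclass that also satisfies A.4. When $a=b$ we must have $L\le U$. Decreasing $\epsilon_0$ only enlarges the classes, so we assume that $\epsilon_0\le1/8$, that $L\epsilon_0^b\le1/2$ and, if $a<b$, that $2^bL\epsilon_0^{b-a}\le U$. Then, for all $t\ge0$,
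$$L\min(t,\epsilon_0)^b\le Ut^a,\qquad\text{and}\qquad L\min(2t,\epsilon_0)^b\le Ut^a\ \text{ if }a<b. \tag{2}$$

Every density in the main theorem of [12] with $d_0<d$ belongs to such a class $\mathcal F$. To see this, take $\epsilon_0$ small and $H(t)=\max\{\mathcal N_t(S_0),2t^{-d_0}\}$. For small $D$ the density also belongs to $\mathcal F_c$, unless $S_0$ is a single point.

We first settle what can be done with plain counts.

**Proposition 3.2.** *Let $f\in\mathcal F$ and let the coverings be regular. Suppose that $r\asymp n^{-\eta}$ and $\epsilon\asymp n^{-\psi}$, with $\eta,\psi>0$ and $2r\le\epsilon$. The following statements hold w.h.p.*

1. *If $\eta d+b\psi<1$, every $\epsilon$-outside ball contains more than $\log n$ observations.*
2. *If $\eta(a+d-d_0)>1$, every inside ball is empty. If $\eta(a+d)\ge1$, every inside ball contains at most $\log n$ observations.*
3. *If $\eta d+b\psi>1$ and $f\le C\rho^b$ near $S_0$, some $\epsilon$-outside ball is empty.*
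4. *If $\eta(a+d-d_0)<1$, $f\ge c\rho^a$ near $S_0$, and $S_0$ has Minkowski dimension $d_0$, some inside ball is occupied.*

*Proof.* A binomial variable $N$ satisfies $Ee^{tN}\le\exp\{(e^t-1)EN\}$ for all real $t$. Also, by A.3,
$$\operatorname{vol}B_t(S_0)\le V_d(2t)^dH(t)=t^{d-d_0+o(1)}. \tag{3}$$

(1) On an outside ball $\rho\ge\epsilon/2$, and at least a fraction $2^{-d}$ of the ball lies in $M$. Its count $N$ therefore has $EN\ge cn^{1-\eta d-b\psi}$. Now $P(N\le\log n)\le n\exp\{-(1-e^{-1})EN\}$, and there are only polynomially many balls.

(2) The inside balls lie in $B_{2r}(S_0)$. By (3), this set has probability at most $r^{a+d-d_0+o(1)}$, which is $o(1/n)$ under the first condition. Under the second, each inside ball has $EN\le C$. Hence $P(N>\log n)=O(n^{-t})$ for every $t>0$, and a union bound applies.

(3) A covering ball that contains a point with $\rho=2\epsilon$ is $\epsilon$-outside. Its probability is at most $Cr^d\epsilon^b=o(1/n)$.

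(4) Take a maximal disjoint family of inside balls. Tripling their radii gives a covering of $S_0$, so their total volume is at least $r^{d-d_0+o(1)}$. For fixed $\delta>0$, (3) shows that $\rho\ge r^{1+\delta}$ on all but a vanishing fraction of this volume. Their union thus has probability at least $r^{a(1+\delta)+d-d_0+o(1)}$. For small $\delta$, $n$ times this quantity tends to infinity. ∎

Thus the constant $\frac12$ in (1) can be replaced by $1$, and neither inequality can then be reversed. Marking the balls with at most $\log n$ observations does better. With $\eta=1/(a+d)$, it attains every $\psi<a/(b(a+d))$ and requires knowledge of $a$ alone.

### 3.2 Main result

Put
$$\gamma=\frac{a}{b(a+d)},\qquad p=d_0\gamma,\qquad q=\frac{d(b-a)}{b(a+d)} .$$

**Definition 3.3** (Critical constant). Let $v(y)=L(1-|y|)_+^a$ if $a=b$, and let $v(y)=L$ if $a<b$. For a compact set $\Gamma\subset\mathbb R^d$ containing $0$, put
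$$u_\Gamma(y)=\min\{U\operatorname{dist}(y,\Gamma)^a,\ v(y)\}.$$
With $\phi_s(u,v)=su+(1-s)v-u^sv^{1-s}$, define
$$\Phi_\Gamma(s)=\int_{\mathbb R^d}\phi_s(u_\Gamma,v)\,dy,\qquad \tau(\Gamma)=\inf_{0<s<1}\frac{p+(1-s)q}{\Phi_\Gamma(s)},\qquad \tau_*=\tau(\{0\}).$$

After rescaling, $v$ is the lowest possible density around a point at distance $\epsilon$ from $S_0$. The function $u_\Gamma$ is the least reduction of $v$ that allows zeros on $\Gamma$.

For $a<b$ the constant has a closed form. Polar coordinates give
$$\Phi_{\{0\}}(s)=V_dL\Big(\frac LU\Big)^{d/a}\frac{a^2s(1-s)}{(d+a)(d+as)} .$$
With $x=s/(1-s)$, it remains to minimize $(px+p+q)((d+a)x+d)/x$ over $x>0$. The result is
$$\tau_*=\frac{(a+d)\,U^{d/a}}{a^2V_d\,L^{1+d/a}}\Big(\sqrt{pd}+\sqrt{(p+q)(a+d)}\Big)^2 .$$
In all cases $\tau_*$ is finite. It is positive unless both $a=b$ and $d_0=0$.

**Theorem 3.4.** *Let $\tau>0$ and*
$$\epsilon(n)=\Big(\frac{\tau\log n}{n}\Big)^{\gamma},$$
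*and let $\mathcal B_n$ be any coverings with $r(n)=o(\epsilon(n))$.*

*(A) If $\tau>\tau_*$, there is a rule, depending only on the parameters of $\mathcal F$ and on $\tau$, such that*
$$\lim_{n\to\infty}\ \inf_{f\in\mathcal F}P_f\big(\text{success at separation }\epsilon(n)\big)=1 .$$

*(B) If $\tau<\tau_*$, every rule satisfies*
$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal F}P_f\big(\text{success at separation }\epsilon(n)\big)\le\tfrac12 .$$
*If $d_0>0$, this upper limit is $0$.*

Appendix A contains the proof. The theorem also yields an estimator of $S_0$, which [12] did not provide.

**Corollary 3.5.** *Suppose that $\tau_*>0$, and put $\epsilon_*=(\tau_*\log n/n)^\gamma$. For every $c>1$, some estimator contains $S_0$ and is within Hausdorff distance $c\epsilon_*$ of it w.h.p., uniformly over $\mathcal F$. For $c<1/2$, no estimator is within Hausdorff distance $c\epsilon_*$ of $S_0$ w.h.p., uniformly over $\mathcal F$.*

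*Proof.* On success, the union of the marked balls contains $S_0$ and lies in $B_{\epsilon+r}(S_0)$. Conversely, suppose an estimator has error at most $c\epsilon_*$. Mark the balls that meet its closed $c\epsilon_*$-neighborhood. This rule succeeds at every separation above $2c\epsilon_*+r$, which contradicts (B) if $c<1/2$. ∎

If $S_0$ has no small components, a zero cannot occur in isolation, and the problem becomes easier. Let $I=\{te_1:0\le t\le1\}$.

**Theorem 3.6.** *Let $1\le d_0<d$ and $r(n)=o(\epsilon(n))$.*

*(A) If $a=b$, Theorem 3.4 holds with $\mathcal F_c$ in place of $\mathcal F$ and $\tau(I)$ in place of $\tau_*$. Moreover, $\tau(I)<\tau_*$.*

*(B) If $a<b$, there is a constant $C_0$ such that some rule succeeds w.h.p. at separation $\epsilon(n)=C_0n^{-\gamma}$, uniformly over $\mathcal F_c$. Conversely, every rule has $\limsup_n\inf_{\mathcal F_c}P_f(\text{success})\le1/2$ if*
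$$d\ge3\ \text{ and }\ \epsilon(n)=o(n^{-\gamma}),\qquad\text{or}\qquad d=2\ \text{ and }\ \epsilon(n)=o\big((n\log^2n)^{-\gamma}\big).$$

*The lower bounds in both parts remain true when $S_0$ is required to be connected.*

Part (A) is proved in Appendix A and part (B) in Appendix B. In particular, the exponent $\gamma$ is optimal also under the connectedness assumption of [12].

## 4. Non-compact Support

The rule of Theorem 3.4(A) is local, so it applies on growing windows.

**Corollary 4.1.** *Let $f$ be a continuous density on $\mathbb R^d$ whose zero set $S_0$ is nonempty, compact and satisfies A.3. Suppose that $L\rho^b\le f\le U\rho^a$ on $B_{\epsilon_0}(S_0)$. Let $M_n\supset B_{\epsilon_0}(S_0)$ be cubes whose sides grow at most polynomially in $n$, and suppose that*
$$\Big(\frac n{\log n}\Big)^{a/(a+d)}\inf_{M_n\setminus B_{\epsilon_0}(S_0)}f\ \longrightarrow\ \infty .$$
*Let $\tau>\tau_*$ and $\epsilon=(\tau\log n/n)^\gamma$. For any coverings of $M_n$ with $r=o(\epsilon)$, some rule succeeds w.h.p. at separation $\epsilon$.*

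*Proof.* Use the rule of Appendix A with a grid in $M_n$. Only Step 4 of Part (A) is affected. For each fixed $R$, the lower bound on the density used there still holds for large $n$. The grid has polynomially many points, so a larger constant $R$ completes the union bound. ∎

## 5. Connections to Existing Research

The closest work is [12], from which we take the model and the classification of balls. The first assertion of Proposition 3.2(2) is part (B) of their theorem.

Support estimation by unions of balls goes back to Devroye and Wise [7]. Densities that decay at the boundary of their support are treated in [9, 13]. Singh, Scott and Nowak [14, Remark 3] give the Hausdorff rate $(\log n/n)^{1/(d+a)}$ for the support under decay of order $a$. This agrees with our order when $a=b$. However, Hausdorff accuracy for the support says nothing about a lower dimensional $S_0$, because $M\setminus S_0$ is dense in $M$. An exact minimax constant for a different set estimation problem, that of a monotone boundary, appears in [11]. Locating a single zero in a one-dimensional parametric model is a classical problem [6, 10].

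Several of our tools come from other settings. The function $\Phi_\Gamma$ is Chernoff's exponent [5] for two Poisson processes. Its discrete form determines exact recovery in block models [1], and a similar sum of two square roots determines exact variable selection [4]. The random curve in Appendix B adapts the unpredictable paths of Benjamini, Pemantle and Peres [3] and of Häggström and Mossel [8]. Arias-Castro, Candès, Helgason and Zeitouni [2] used such paths in second moment bounds for detecting a trail in a lattice, and their planar bounds also differ by a logarithmic factor. We prove the versions of these tools that we need.

## 6. Conclusions

A lower dimensional zero-density region can be located for all orders $0<a\le b$, without the restriction $a>d+d_0$ and without connectedness. Whenever $d_0>0$ or $a<b$, the minimax separation over $\mathcal F$ is $(\tau_*\log n/n)^\gamma$ to first order. Empty balls miss this rate by a power of $n$ when $d_0>0$.

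Three limitations remain. The rule that attains the exact constant uses the parameters of the class. When $a=b$ and $d_0=0$, we show only that every $\tau>0$ suffices. For connected regions in the plane with $a<b$, our bounds differ by the factor $(\log n)^{2\gamma}$.

## Appendix A. Proof of Theorems 3.4 and 3.6(A)

We prove the two statements together. For Theorem 3.4, let $\Gamma_*=\{0\}$ and $\mathcal G=\{\Gamma_*\}$. For Theorem 3.6(A), called the *connected case*, let $\Gamma_*=I$, and let $\mathcal G$ consist of the compact subsets of the closed unit ball that contain a point of each norm in $[0,1]$. In both cases $\mathcal G$ is compact in the Hausdorff metric.

Given $\tau$, put $h=(\tau\log n/n)^{1/(a+d)}$. For large $n$ we have $h\le\epsilon$ and
$$nh^{a+d}=\tau\log n,\qquad \epsilon^b=h^a,\qquad \epsilon^{-d_0}=n^{p+o(1)},\qquad (\epsilon/h)^d=n^{q+o(1)}. \tag{4}$$

**Lemma A.1.** *For all $\Gamma\in\mathcal G$ and $0<s<1$, we have $\Phi_\Gamma(s)\ge\Phi_{\Gamma_*}(s)$. In the connected case, $\tau(I)<\tau_*$.*

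*Proof.* Only the connected case needs an argument. Fix a sphere centered at $0$ and a number $t>0$. On this sphere the sets $\{|y-\ell e_1|<t\}$, $0\le\ell\le1$, are concentric caps, possibly empty or full. Their union is $\{\operatorname{dist}(y,I)<t\}$, and its surface measure is the supremum of theirs. Since $\Gamma$ has a point of norm $\ell$, each cap is congruent to a subset of $\{\operatorname{dist}(y,\Gamma)<t\}$. The latter set therefore has measure at least that of the union.

The function $v$ is constant on the sphere, and $\phi_s(u,v)$ is strictly decreasing in $u\in[0,v]$. Integrating over level sets and then over spheres gives $\Phi_\Gamma\ge\Phi_I$.

Finally, $u_I\le u_{\{0\}}$, with strict inequality on an open set, so $\Phi_I>\Phi_{\{0\}}$ on $(0,1)$. The function $\Phi_{\{0\}}$ tends to zero at both endpoints, so it attains its maximum. Since $q=0<p$, this gives $\tau(I)<\tau_*$. ∎

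### Part (A): the upper bound

It suffices to construct, for each $\tau>\tau(\Gamma_*)$, a set $\hat S$ such that w.h.p., uniformly in $f$,
$$S_0\subset\hat S\subset B_{(1+o(1))\epsilon}(S_0). \tag{5}$$
Indeed, we can then apply (5) with a slightly smaller $\tau$ and mark the balls that meet $\hat S$.

**Step 1: the weights.** Choose $s\in(0,1)$ with $\tau\Phi_{\Gamma_*}(s)>p+(1-s)q$. For a continuous, compactly supported $w\ge0$, put
$$\Psi_{\rm out}(w)=\int(1-e^{-sw})\,v\,dy,\qquad \Psi_{\rm in}(w,\Gamma)=\int(e^{(1-s)w}-1)\,U\operatorname{dist}(y,\Gamma)^a\,dy .$$
Given $\Gamma\in\mathcal G$, take $w=\log\{(v+\delta)/(u_\Gamma+\delta)\}$ with $\delta>0$. Then $w(0)>0$. Also $w$ vanishes off the bounded set $\{u_\Gamma<v\}$, on which $u_\Gamma=U\operatorname{dist}(\cdot,\Gamma)^a$. Both integrands are at most $v$, so dominated convergence gives, as $\delta\to0$,
$$(1-s)\Psi_{\rm out}-s\Psi_{\rm in}\ \to\ (1-s)\int(v-u_\Gamma^sv^{1-s})-s\int(u_\Gamma^sv^{1-s}-u_\Gamma)=\Phi_\Gamma(s).$$
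By Lemma A.1, for small $\delta$ we have $(p+\tau\Psi_{\rm in})/(1-s)<(\tau\Psi_{\rm out}-p-q)/s$. Any $\theta$ strictly between these two numbers satisfies
$$\tau\Psi_{\rm out}(w)-s\theta>p+q,\qquad (1-s)\theta-\tau\Psi_{\rm in}(w,\Gamma)>p .$$

For fixed $w$, $\Psi_{\rm in}(w,\cdot)$ is continuous on $\mathcal G$. By compactness, there are finitely many pairs $(w_j,\theta_j)$ and a number $\kappa>0$ such that
$$\min_j\{\tau\Psi_{\rm out}(w_j)-s\theta_j\}\ge p+q+\kappa,\qquad \min_{\Gamma\in\mathcal G}\max_j\{(1-s)\theta_j-\tau\Psi_{\rm in}(w_j,\Gamma)\}\ge p+\kappa. \tag{6}$$
For Theorem 3.4 a single pair suffices. Choose $R_1$ so that $B_{R_1}(0)$ contains the supports of all the $w_j$.

Let $G\subset M$ be a cubic grid with spacing of order $h/\log n$, such that each point of $M$ is within $h/\log n$ of $G$. *Flag* $x\in G$ if, for some $j$,
$$W_j(x):=\sum_{i=1}^nw_j\Big(\frac{X_i-x}h\Big)\le\theta_j\log n .$$
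Let $\hat S$ be the union of the closed balls of radius $3\epsilon/\log n$ about the flagged points.

Write $f_x(y)=h^{-a}f(x+hy)$. By independence and (4), for every real $t$,
$$Ee^{tW_j(x)}\le\exp\Big\{\tau\log n\int(e^{tw_j}-1)f_x\,dy\Big\}. \tag{7}$$

**Step 2: points of $S_0$.** By A.3, there are at most $H(\epsilon/\log n)=n^{p+o(1)}$ points $z\in S_0$ such that every point of $S_0$ is within $2\epsilon/\log n$ of one of them. For each such $z$, choose $x\in G$ with $|x-z|\le h/\log n$.

There is a set $\Gamma\in\mathcal G$ with $z+h\Gamma\subset S_0$. This is trivial for $\mathcal G=\{\{0\}\}$. In the connected case, the component of $z$ contains a point at each distance in $[0,h]$ from $z$, once $h<D/2$. We then take for $\Gamma$ the part of $(S_0-z)/h$ in the closed unit ball.

It follows that $f_x(y)\le U(\operatorname{dist}(y,\Gamma)+1/\log n)^a$ for $|y|\le R_1$. Take the index $j$ supplied for $\Gamma$ by (6), and use Markov's inequality and (7) with $t=1-s$. The probability that $x$ is not flagged is at most $n^{-p-\kappa+o(1)}$. A union bound gives $S_0\subset\hat S$ w.h.p.

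**Step 3: grid points with $\epsilon\le\rho(x)\le R\epsilon$.** Here $R$ is any fixed constant. The number of these points is at most $CH(\epsilon)(\epsilon\log n/h)^d=n^{p+q+o(1)}$. For $|y|\le R_1$ and large $n$, the point $x+hy$ lies in $B_{\epsilon_0}(S_0)$, and
$$f_x(y)\ge L(1-|y|h/\epsilon)_+^b\ge v(y)-o(1).$$
By (7) with $t=-s$ and by (6), $x$ is flagged with probability at most $n^{-p-q-\kappa+o(1)}$. So w.h.p. none of these points is flagged.

**Step 4: grid points with $\rho(x)>R\epsilon$.** Let $R\ge2R_1$. For large $n$, there is an orthant of $B_{R_1}(0)$ on which $x+hy\in M$. On it, $f_x\ge L(R/2)^b$. Each $w_j$ is positive near $0$, so (7) with $t=-s$ bounds the probability of flagging $x$ by $\sum_jn^{s\theta_j-cR^b}$, where $c$ does not depend on $R$. Choose $R$ so that this is $O(n^{-2})$. Since $|G|\le n$ for large $n$, w.h.p. none of these points is flagged.

All the bounds are uniform in $f$, which proves (5). ∎

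### Part (B): the lower bound

We begin with a testing lemma. Let $u\le v$ be bounded measurable functions on a bounded set $E$. Assume that they are positive almost everywhere and differ on a set of positive measure. Put $\Phi(s)=\int_E\phi_s(u,v)$, and let $T=(\tau+o(1))\log n$ and $m=n^{q+o(1)}$.

Under $Q_0$ we observe $m$ independent Poisson processes on $E$ with intensity $Tv$. Under $Q_1$ one of them, chosen uniformly, has intensity $Tu$ instead. Let $\mathcal A_n=\int\min(dQ_0,dQ_1)$.

**Lemma A.2.** *Suppose that, for some $\kappa\in(0,1)$, we have $\tau\Phi(s)\le\kappa\{p+(1-s)q\}$ for all $s\in(0,1)$. Then $\mathcal A_n\ge n^{-\kappa p-o(1)}$. If $p=0$, then $\mathcal A_n\to1$.*

*Proof.* For a single process with points $y_i$, the likelihood ratio of intensity $Tu$ to intensity $Tv$ is
$$\Lambda=\exp\Big\{T\int(v-u)\Big\}\prod_i\frac{u(y_i)}{v(y_i)} .$$
Thus $\mathcal A_n=E_0\min(1,m^{-1}\sum_{l\le m}\Lambda_l)$, where the $\Lambda_l$ are i.i.d. under $Q_0$.

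For $0<s\le1$ we have $E_0\Lambda^s=e^{-T\Phi(s)}$. Tilting by $\Lambda^se^{T\Phi(s)}$ gives the Poisson process with intensity $Tu^sv^{1-s}$. Under this law, $\log\Lambda$ has mean $-T\Phi'(s)$ and variance $T\int u^sv^{1-s}\log^2(u/v)=O(T)$. Hence, under the tilted law,
$$\log\Lambda/\log n\to-\tau\Phi'(s)\quad\text{in probability}. \tag{8}$$

*Case 1: $-\tau\Phi'(1)<q$.* Choose $q'$ strictly between these numbers, and put $\Lambda_l'=\Lambda_l\mathbf 1\{\Lambda_l\le n^{q'}\}$. By (8) with $s=1$, $E_0\Lambda'_l\to1$. The variance of $m^{-1}\sum\Lambda'_l$ is at most $n^{q'}/m\to0$. Therefore $\mathcal A_n\to1$.

This case always applies when $p=0$. The hypothesis then forces $q>0$, and $-\tau\Phi'(1)=\lim_{s\uparrow1}\tau\Phi(s)/(1-s)\le\kappa q$.

*Case 2: $-\tau\Phi'(1)\ge q$.* Since $\Phi(0+)=0<\Phi(1/2)$, the derivative $\Phi'$ is positive somewhere. It is continuous on $(0,1]$, so $-\tau\Phi'(s)=q$ for some $s\in(0,1]$. By (8), there are $\delta_n\to0$ such that the event $\{n^{q-\delta_n}\le\Lambda\le n^{q+\delta_n}\}$ has tilted probability tending to one. Its probability $\pi$ under intensity $Tv$ is therefore at least $n^{-\tau\Phi(s)-sq-o(1)}$.

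If this event occurs for some $l$, then $m^{-1}\sum\Lambda_l\ge n^{-o(1)}$. That happens with probability at least $\frac12\min(1,m\pi)$. Finally, $m\pi\ge n^{(1-s)q-\tau\Phi(s)-o(1)}\ge n^{-\kappa p-o(1)}$. ∎

**Step 1: reduction.** On success, the union $\hat S$ of the marked balls satisfies $S_0\subset\hat S\subset B_{\epsilon+r}(S_0)$. Increase $\tau$ slightly, keeping $\tau<\tau(\Gamma_*)$, and redefine $\epsilon$ and $h$ accordingly. For some fixed $\delta\in(0,1/4)$ and large $n$, success then implies
$$S_0\subset\hat S\subset B_{(1-3\delta)\epsilon}(S_0). \tag{9}$$
We bound the average probability of (9) under a prior on the class.

**Step 2: inserting zeros.** Let $Z,K\subset[1/3,2/3]^d$ be compact, and let $g_0$ be a continuous function on $M$ with
$$L\min\{\operatorname{dist}(\cdot,Z),\epsilon_0\}^b\le g_0\le\min\{U\operatorname{dist}(\cdot,Z)^a,\tfrac12\}.$$
Fix a continuous density $\beta$ supported in $[0,1/8]^d$, and put
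$$g_K=\min\{g_0,\ U\operatorname{dist}(\cdot,K)^a\},\qquad c_K=1-\int_Mg_K\ge\tfrac12,\qquad f_K=g_K+c_K\beta, \tag{10}$$
with $g_\emptyset=g_0$. By (2), $g_K$ obeys the same bounds as $g_0$, with $Z\cup K$ in place of $Z$. The support of $\beta$ is farther than $\epsilon_0$ from $Z\cup K$. Hence $f_K$ is a density satisfying A.1 and A.2, with $S_0=Z\cup K$.

**Step 3: the prior.** Let $k=\lceil(\epsilon^{-d_0}/\log n)^{1/d}\rceil$ and $J=k^d=n^{p+o(1)}$. Note that $k\epsilon\to0$. Let $z_0$ be the center of $M$. The points $z_1,\dots,z_J$ of $z_0+10\epsilon\{0,\dots,k-1\}^d$ are the centers of $J$ cubic *cells* of side $10\epsilon$. Let $\omega_1,\dots,\omega_J$ be independent fair bits.

*The case $a<b$.* Take $Z=\{z_1,\dots,z_J\}$ and
$$g_0=L\min\{\chi(\operatorname{dist}(\cdot,Z)),\epsilon_0\}^b,\qquad \chi(t)=\max\{t,\min(2t,\epsilon)\}.$$
Since $t\le\chi(t)\le2t$, this is admissible in Step 2 by (2). It equals $Lh^a$ wherever $\epsilon/2\le\operatorname{dist}(\cdot,Z)\le\epsilon$.

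Put $R_0=(L/U)^{1/a}$. In each shell $(1-2\delta)\epsilon\le|x-z_j|\le(1-\delta)\epsilon$, choose the same number $m\asymp(\epsilon/h)^d$ of *sites*, more than $2R_0h$ apart. Form $K$ by choosing one site, uniformly and independently, in each cell with $\omega_j=1$.

Let $t$ be the distance from a point $x$ to a chosen site. Then $\chi(\operatorname{dist}(x,Z))\le t+\epsilon$. If $t\ge\epsilon$, (2) gives $g_0(x)\le Ut^a$, so the site has no effect at $x$. If $t<\epsilon$, then $g_0(x)\le2^bLh^a$, so the site has an effect only if $t\le Ch$. Since $h=o(\epsilon)$, we have $g_0=Lh^a$ at such points.

The site therefore changes $g_0$ only within distance $R_0h$. After rescaling space by $h$ and values by $h^a$, it replaces $v=L$ by $u_{\{0\}}$ on $E=B_{R_0}(0)$. Since $\tau<\tau_*$, this pair satisfies the hypothesis of Lemma A.2. Under (9), $\omega_j=1$ exactly when $\hat S$ contains a site of cell $j$.

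*The case $a=b$.* Here $h=\epsilon$ and $q=0$, and we take $m=1$. Also $p>0$, because $\tau(\Gamma_*)>\tau>0$. Let $\Sigma$ be a finite $\delta'$-dense subset of the unit sphere that contains all $\pm e_i$, where $\delta'\le1/2$. In the connected case, enlarge $\Sigma$ by finitely many great-circle arcs that make it connected, and by the spokes $\{\pm te_i:1\le t\le5\}$.

Let $Z=\bigcup_j(z_j+\epsilon\Sigma)$. In the connected case, add to $Z$ the segment from $z_0-5\epsilon e_1$ to $z_0-(5\epsilon+D)e_1$. Put
$$g_0=L\min\{\operatorname{dist}(\cdot,Z),\epsilon_0\}^a,\qquad K=\bigcup_{j:\,\omega_j=1}(z_j+\epsilon\Gamma_*).$$
In the connected case the spokes of adjacent cells meet, so $Z\cup K$ is connected and satisfies A.4. Under (9), $\omega_j=1$ exactly when $z_j\in\hat S$.

For $|y|\ge2$ we have $\operatorname{dist}(y,\Sigma)\le\operatorname{dist}(y,I)$. If $y_1\ge1$, this holds because the nearest point of $I$ is $e_1\in\Sigma$. Otherwise,
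$$\operatorname{dist}(y,I)^2\ge|y|^2-1\ge(|y|-\tfrac12)^2\ge\operatorname{dist}(y,\Sigma)^2 .$$
Since $\Gamma_*\subset I$ and $L\le U$, the bit $\omega_j$ affects $g_K$ only in $B_{2\epsilon}(z_j)$. On that ball, the nearest point of $Z$ belongs to $z_j+\epsilon\Sigma$. The two rescaled profiles on $E=B_2(0)$ are thus
$$v^\Sigma=L\operatorname{dist}(\cdot,\Sigma)^a,\qquad u^\Sigma=\min\{U\operatorname{dist}(\cdot,\Gamma_*)^a,\ v^\Sigma\}.$$

Let $\delta'\to0$. On the unit ball, $(u^\Sigma,v^\Sigma)\to(u_{\Gamma_*},v)$. Outside it the two limits coincide, because $\lim\operatorname{dist}(y,\Sigma)\le|y|-1\le\operatorname{dist}(y,\Gamma_*)$. The limits are positive almost everywhere, and at such points $\phi_s(u^\Sigma,v^\Sigma)$ converges uniformly in $s$. By bounded convergence, $\int_E\phi_s(u^\Sigma,v^\Sigma)\to\Phi_{\Gamma_*}(s)$ uniformly in $s$. Since $\tau\sup_s\Phi_{\Gamma_*}(s)<p$, we can fix $\Sigma$, independently of $n$, so that $(u^\Sigma,v^\Sigma)$ satisfies the hypothesis of Lemma A.2.

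**Step 4: verification of A.3.** For large $n$, all these sets lie in $[1/3,2/3]^d$. If $d_0=0$, then $J=1$ and $Z\cup K$ has at most two points.

Let $d_0>0$, so that $J\epsilon^{d_0}\to0$. For $\epsilon\le t\le1$, the union of the cells is covered by $\max\{1,CJ(\epsilon/t)^d\}$ balls of radius $t$. For $t<\epsilon$, the zeros in one cell are covered by $C$ balls, or by $C\epsilon/t$ balls in the connected case, where $d_0\ge1$. In both ranges the total is at most $\max\{1,CJ(\epsilon/t)^{d_0}\}\le t^{-d_0}$ for large $n$. The extra segment in the connected case needs at most $1/t\le t^{-d_0}$ more balls. So A.3 holds.

**Step 5: recovering the bits.** By Step 3, any set satisfying (9) determines $\omega$. Let $n'=n+n^{2/3}$. A Poisson process with intensity $n'f_K$ has at least $n$ points w.h.p., and $n$ of them chosen at random form an i.i.d. sample from $f_K$. It therefore suffices to bound the probability of recovering $\omega$ from this process.

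We first remove the dependence caused by the normalization. Let $\bar c$ be the prior mean of $c_K$, and put $\tilde f_K=g_K+\bar c\beta$. Poisson processes with intensities $\lambda$ and $\tilde\lambda$ have Hellinger affinity $\exp\{-\frac12\int(\lambda^{1/2}-\tilde\lambda^{1/2})^2\}$. Their total variation distance is thus at most $\{\int(\lambda-\tilde\lambda)^2/\tilde\lambda\}^{1/2}$. For $n'f_K$ and $n'\tilde f_K$, this is at most $\sqrt{2n'}\,|c_K-\bar c|$.

The difference $c_K-\bar c$ is a sum of $J$ independent centered terms, each $O(h^{a+d})$. The prior mean of the total variation distance is therefore $O(\sqrt{J/n}\,\log n)$. This tends to zero because $p<1$.

Under intensity $n'\tilde f_K$, the pairs consisting of $\omega_j$ and the points in cell $j$ are independent over $j$. The points outside the rescaled copies of $E$ carry no information about $\omega$. Each cell thus presents the testing problem of Lemma A.2, with $T=n'h^{a+d}$. The largest probability of guessing all the bits is $(1-\mathcal A_n/2)^J$.

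If $d_0>0$, then $J\mathcal A_n\ge n^{(1-\kappa)p-o(1)}\to\infty$, so this probability tends to $0$. If $d_0=0$, then $J=1$ and $\mathcal A_n\to1$, so it tends to $1/2$. ∎

## Appendix B. Proof of Theorem 3.6(B)

### The upper bound

Divide $M$ into closed cubes of side $h\asymp n^{-1/(a+d)}$, where $1/h$ is an integer chosen so that $\mu:=Ud^{a/2}nh^{a+d}\ge2d$. A cube that meets $S_0$ has expected count at most $\mu$. Choose $C_0$ so that $\epsilon=C_0n^{-\gamma}$ satisfies $L(\epsilon/4)^bnh^d\ge8\mu$. This is possible because $n^{-\gamma b}\asymp h^a$.

Let $k=\lceil\log n\rceil$. A *chain* is a sequence of $k$ distinct cubes in which consecutive cubes touch. It is *light* if it contains at most $3k\mu$ observations. Let $\hat S$ be the union of the light chains. For large $n$ there are at most $n$ cubes and at most $n3^{dk}$ chains.

The cubes that meet a given component of $S_0$ form a connected family under touching. Since $kh\to0$, A.4 shows that each cube meeting $S_0$ starts a chain of cubes that all meet $S_0$. Fix one such chain for each of these cubes. It fails to be light with probability at most $e^{(e-1)k\mu-3k\mu}\le n^{-2}$. Hence $S_0\subset\hat S$ w.h.p.

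Since $a<b$, we have $kh=o(\epsilon)$. A chain that contains a point with $\rho\ge\epsilon/2$ therefore has $\rho\ge\epsilon/4$ throughout, and its expected count is at least $8k\mu$. It is light with probability at most $e^{3k\mu-8(1-e^{-1})k\mu}\le e^{-4dk}$. As $n3^{dk}e^{-4dk}\to0$, we get $\hat S\subset B_{\epsilon/2}(S_0)$ w.h.p. Marking the balls that meet $\hat S$ then succeeds. ∎

### The lower bound

Put $h=\epsilon^{b/a}$, $k=\lceil3\epsilon/h\rceil$ and $j_0=\lfloor\log_2k\rfloor$. The hypothesis gives
$$nh^{a+d}\to0,\qquad\text{and}\qquad nh^{a+d}(j_0+1)^2\to0\ \text{ if }d=2. \tag{11}$$
For the second limit, use $j_0=O(\log(1/h))$ and the fact that $t^{a+d}\log^2(1/t)$ is increasing near $0$.

**Step 1: a random curve.** Let the variables $\xi_{j,l}$ be independent and uniform on $[0,1]^{d-1}$. Let $\alpha_j=2^{-j/4}$ if $d\ge3$, and $\alpha_j=1/(j_0+1)$ if $d=2$. Define $Y:[0,k]\to\mathbb R^{d-1}$ by
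$$Y(0)=0,\qquad Y(i+1)-Y(i)=\sum_{j=0}^{j_0}\alpha_j\,\xi_{j,\lfloor i/2^j\rfloor},$$
with linear interpolation. Its Lipschitz constant is bounded in terms of $d$ alone.

Let $Y'$ be an independent copy of $Y$. For a constant $C_1$, let $N$ be the number of integers $i\in[0,k]$ with $|Y(i)-Y'(i)|\le C_1$. We claim that, for all constants $C_1$ and $C_2$,
$$E\exp(C_2nh^{a+d}N)\to1. \tag{12}$$

Given $0\le i<i+l\le k$, choose $j$ with $2^{j+1}-1\le l<2^{j+2}-1$. The set $\{i,\dots,i+l-1\}$ contains a complete dyadic block of length $2^j$. The variable $\xi$ attached to this block does not enter $Y(0),\dots,Y(i)$, and it enters $Y(i+l)$ with coefficient $2^j\alpha_j$. Hence
$$P\big(|Y(i+l)-Y'(i+l)|\le C_1\ \big|\ Y',Y(0),\dots,Y(i)\big)\le C(2^j\alpha_j)^{-(d-1)}=:\pi_l .$$
The sum $\Pi=\sum_{l\le k}\pi_l$ is at most $C\sum_{j\le j_0}2^j(2^j\alpha_j)^{-(d-1)}$. It is bounded if $d\ge3$, and it is $O((j_0+1)^2)$ if $d=2$.

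Put $\lambda=\exp(C_2nh^{a+d})-1$. By (11), $\lambda\to0$ and $\lambda\Pi\to0$. Expand $(1+\lambda)^{N-1}$ over subsets of $\{1,\dots,k\}$ and condition successively. This gives
$$E(1+\lambda)^N\le(1+\lambda)\sum_{t\ge0}(\lambda\Pi)^t\to1,$$
which proves (12).

**Step 2: the densities.** Let $Z$ be the segment from the center $z_0$ of $M$ to $z_0-De_1$. Put
$$g_0=L\min\{\operatorname{dist}(\cdot,Z),\epsilon_0\}^b,\qquad K=\{z_0+h(t,Y(t)):0\le t\le k\}.$$
Define $f_\emptyset$ and $f_K$ by (10). Their zero sets $Z$ and $Z\cup K$ are connected and have diameter at least $D$. For large $n$, their $t$-covering numbers are at most $2/t$. Both densities therefore belong to $\mathcal F_c$.

The far end of $K$ is at distance at least $3\epsilon$ from $Z$. On success, the union of the marked balls lies in $B_{2\epsilon}(Z)$ under $f_\emptyset$, and it does not under $f_K$. It remains to show that the total variation distance between $f_\emptyset^{\otimes n}$ and the mixture $Ef_K^{\otimes n}$ tends to zero.

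**Step 3: the second moment.** Let $t=\operatorname{dist}(x,K)$. Then $\operatorname{dist}(x,Z)\le t+C_3\epsilon$ for a constant $C_3$. If $t\ge C_3\epsilon$, (2) gives $g_K(x)=g_0(x)$. Otherwise $g_0(x)\le Ch^a$, and $g_K(x)<g_0(x)$ requires $t\le Ch$. Thus $g_K$ differs from $g_0$ only on a tube $\mathcal T=B_{Ch}(K)$, on which $g_0\le Ch^a$. In particular, $0\le c_K-c_\emptyset\le Ckh^{a+d}$.

Let $K'$ and $\mathcal T'$ correspond to $Y'$. By the Lipschitz bound, for a suitable $C_1$, every point of $\mathcal T\cap\mathcal T'$ is within $Ch$ of $z_0+h(i,Y(i))$ for some index $i$ counted by $N$. So $\operatorname{vol}(\mathcal T\cap\mathcal T')\le Ch^dN$. The tubes are disjoint from the support of $\beta$, and $c_\emptyset\ge1/2$. Hence
$$\int\frac{(f_K-f_\emptyset)(f_{K'}-f_\emptyset)}{f_\emptyset}\le Ch^{a+d}N+Ck^2h^{2(a+d)}\le C_2h^{a+d}N .$$
The last step uses $N\ge1$ and $k^2h^{a+d}\le C\epsilon^2h^{a+d-2}\le C$.

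The chi-squared divergence of the mixture from $f_\emptyset^{\otimes n}$ is therefore
$$E\Big(\int\frac{f_Kf_{K'}}{f_\emptyset}\Big)^n-1\le E\exp(C_2nh^{a+d}N)-1 .$$
By (12) this tends to zero, and so does the total variation distance. ∎
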